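# How high can the intrinsic dimension of a dataset be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov's intrinsic dimension of a dataset is high when all its 1-Lipschitz features are concentrated relative to the median distance between points. We determine how high his two dimension functions can be on $N$ points of an $\ell_p$ space with any number of coordinates. For $1\le p\le 2$ and large $N$, the answer is $\log N/(\log\log N)^{2-2/p}$, up to absolute constants. The cases $p=1,2$ follow from known theorems. For every $1<p<2$, both the upper and the lower bound improve on earlier ones. It follows that the worst average distortion into the line of an $N$-point subset of $\ell_p$, $1\le p\le2$, has order $\sqrt{\log N}/(\log\log N)^{1-1/p}$. For $p=2$ we also find the exact constant: the largest dimension is asymptotic to that of the sphere $\mathbb S^k$ with $k=2\log N/\log\log N$.

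## 1. Introduction

A familiar rule of thumb, due to Eckmann and Ruelle [9], says that $N$ points cannot support an estimate of correlation dimension above about $2\log_{10}N$. It comes from counting the pairs of points available at each scale.

The intrinsic dimension of Pestov [18] is not defined by counting. It measures the curse of dimensionality, that is, the concentration of all 1-Lipschitz functions on a dataset. Its two calibrating examples use points at different rates. The Hamming cube reaches dimension of order $n$ with $2^n$ points. A net in the sphere $\mathbb S^n$ at the scale $1/\sqrt n$ of its observable diameter has about $n^{n/2}$ points. This suggests three questions.

1. How high can the dimension of $N$ points be, and how does the answer depend on the $\ell_p$ distance used to compare them?

2. What do the extremal datasets look like between the Hamming and the Euclidean case?

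3. In the Euclidean case, can any dataset beat a discretized sphere, even by a constant factor?

We answer the first question up to constants for every finite $p$. The largest dimension has order

$$\frac{\log N}{(\log\log N)^{2-2/p}}\quad(1\le p\le2),\qquad\qquad \frac{\log N}{\log\log N}\quad(2\le p<\infty).$$

The constants are absolute in the first range and depend on $p$ in the second (Theorem 7).

The closest earlier results concern embeddings into the line. The upper bound for $p=1$ is due to Arora, Rao and Vazirani [1], and for $p=2$ to Spalding-Jamieson [20]. Matching examples are in [15]. The new range is $1<p<2$, where those results leave the answer between $\log N/\log\log N$ and $\log N$. Neither bound turns out to be right.

Section 2 fixes the definitions. In Section 3 we address the second question by exhibiting datasets of the extremal order. They are Hamming cubes in which a fraction of about $1/\log\log N$ of the coordinates of each point may take intermediate values.

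Section 4 proves the matching upper bound. Its main step is to construct one random function whose increments are controlled deterministically in $L_1$ and probabilistically in $L_2$.

In Section 5 we answer the third question negatively, asymptotically as $N\to\infty$ (Theorem 10). The proof observes the dataset through Gaussian noise of all amplitudes in a suitable range. Section 6 compares our results and methods with earlier work.

## 2. Dimension functions and separated sets

### 2.1. Datasets

A *dataset* is a finite metric space $(X,d)$ with a probability measure $\mu$ of full support. It is an *$\ell_p$-dataset* if $X\subset\mathbf R^n$ for some $n$ and $d(x,y)=\|x-y\|_p$. A *feature* is a real 1-Lipschitz function. The *characteristic size* $\mathrm{CharSize}(X)$ is the smallest median of $d(x,y)$ for independent $x,y\sim\mu$. Balls $B(x,r)$ are closed.

For $0<\kappa,\kappa'\le1/2$ put

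$$\mathrm{sep}(X;\kappa,\kappa')=\sup\{d(A,A'):\mu(A)\ge\kappa,\ \mu(A')\ge\kappa'\},\qquad \mathrm{sep}_\kappa(X)=\mathrm{sep}(X;\kappa,\kappa).$$

The concentration function $\alpha_X(\varepsilon)$ is the largest measure of a set lying at distance at least $\varepsilon$ from a set of measure at least $1/2$. When $\mathrm{CharSize}(X)=1$, the *separation dimension* and the *concentration dimension* of [18] are

$$\partial_{sep}(X)=\Big[2\int_0^{1/2}\mathrm{sep}_\kappa(X)\,d\kappa\Big]^{-2},$$

$$\dim_\alpha(X)=\Big[2\int_0^1\alpha_X(\varepsilon)\,d\varepsilon\Big]^{-2}=\Big[2\int_0^{1/2}\min\{1,\mathrm{sep}(X;\tfrac12,\kappa)\}\,d\kappa\Big]^{-2}.$$

The last equality holds because $\alpha_X(\varepsilon)\ge\kappa$ exactly when $\mathrm{sep}(X;\frac12,\kappa)\ge\varepsilon$.

Any other dataset of positive characteristic size is first rescaled to size one. Some such normalization is necessary, since shrinking the metric would otherwise raise the dimension at will. The symbol $\partial$ stands for either of the two functions.

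**Lemma 1.** *Let $\mathrm{CharSize}(X)=1$.*

*(a) If $\mathrm{sep}_\kappa(X)\ge\Delta$, where $0<\Delta\le1$, then $\partial(X)\le(\kappa\Delta)^{-2}$.*

*(b) If every feature has standard deviation at most $\sigma$, then $\partial(X)\ge(4\sigma)^{-2}$.*

*Proof.* Let $A,A'$ have measure at least $\kappa$ and distance at least $\Delta$, and put $f=d(\cdot,A)$.

One of the sets $\{f\le\Delta/2\}$ and $\{f\ge\Delta/2\}$ has measure at least $1/2$. Hence $\mathrm{sep}(X;\frac12,\kappa)\ge\Delta/2$, and (a) follows by monotonicity in $\kappa$.

Also $\mathrm{Var}f\ge\kappa\Delta^2/2$. Under the assumption of (b), this gives $\mathrm{sep}(X;\frac12,\kappa)\le\mathrm{sep}_\kappa(X)\le\sigma\sqrt{2/\kappa}$. Integration gives (b). ∎

### 2.2. Notation and Gaussian inequalities

Logarithms are natural. Throughout,

$$H=\log N,\qquad \Lambda=\log\log N,\qquad \Delta_p(N)=\frac{\Lambda^{1-1/\min(p,2)}}{\sqrt H}.$$

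Let $g$ be a standard Gaussian vector in a finite-dimensional Euclidean space, and let $\psi$ be a $\sigma$-Lipschitz function with $\mathbb E\psi(g)=0$. We use the standard inequalities [13]

$$\mathbb E\psi(g)^2\le\mathbb E\|\nabla\psi(g)\|^2,\qquad \mathbb Ee^{\psi(g)}\le e^{\sigma^2/2}. \tag{1}$$

The second implies that $\mathbb E\max_y\langle g,y\rangle\le b\sqrt{2H}$, where the maximum is over at most $N$ vectors of norm at most $b$.

## 3. Between the Hamming cube and the solid cube

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all sufficiently large $N$ and all $1\le p<\infty$, there is an $N$-point $\ell_p$-dataset $X$, with the normalized counting measure, on which every feature has standard deviation at most $C\Delta_p(N)\,\mathrm{CharSize}(X)$.*

*Proof.* By Dvoretzky's theorem, each finite-dimensional Euclidean space embeds in some $\ell_p^n$ with distortion at most 2. So it suffices to treat $1\le p\le2$.

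*A continuous model.* Put $m=\lfloor H/4\rfloor$ and $\theta=1/\log m$. Let $\xi\in[0,1]^m$ have independent coordinates with law

$$(1-\theta)\,\frac{\delta_0+\delta_1}2+\theta\,\mathrm{Unif}[0,1].$$

Let $I=\{i:0<\xi_i<1\}$. Consider a smooth 1-Lipschitz function $f$ on $\ell_p^m$. With the other coordinates fixed, its variance in $\xi_i$ is at most a quarter of its squared oscillation. That is at most

$$\frac14\int_0^1|\partial_if|^2\,dt=\frac1{4\theta}\,\mathbb E_{\xi_i}\big[\mathbf 1_{i\in I}|\partial_if|^2\big].$$

The gradient of $f$ has dual norm at most one, so Hölder's inequality gives $\sum_{i\in I}|\partial_if|^2\le|I|^{2/p-1}$. By tensorization of variance and Jensen's inequality,

$$\mathrm{Var}f(\xi)\le\frac{(\theta m)^{2/p-1}}{4\theta}=\sigma^2,\qquad\text{where }\sigma=\tfrac12\,\theta^{1/p-1}m^{1/p-1/2}\ge\tfrac12 .$$

By mollification, this holds for all 1-Lipschitz $f$.

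*Discretization.* Round every coordinate of $\xi$ down to a multiple of $1/m$, and let $P$ be the resulting law. Each point moves by at most one, so features have standard deviation at most $\sigma+1\le3\sigma$ under $P$.

Let $S$ be the set of grid points with at most $2\theta m$ coordinates outside $\{0,1\}$. Markov's inequality gives $P(S)\ge1/2$, and

$$|S|\le3^m\,m^{2\theta m}=(3e^2)^m\le N.$$

Therefore $\sum_{x\in S}\lfloor4NP\{x\}\rfloor\ge2N-|S|\ge N$. Choose integers $0\le n_x\le4NP\{x\}$, for $x\in S$, with sum $N$. The probability measure $P'=\sum n_x\delta_x/N$ satisfies $P'\le4P$, so features have standard deviation at most $6\sigma$ under $P'$.

Replace each $x$ by $n_x$ points within distance $1/2$ of it, with all $N$ points distinct. This is the dataset $X$. Every feature of $X$ extends to a feature of $\ell_p^m$, and so has standard deviation at most $7\sigma$.

*Characteristic size.* For two independent points with law $P$, a given coordinate differs by one with probability at least $(1-\theta)^2/2\ge1/3$. With probability $1-o(1)$, this happens in at least $m/4$ coordinates. The same is true under $P'\otimes P'\le16\,P\otimes P$. Hence

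$$\mathrm{CharSize}(X)\ge m^{1/p}/4-1\ge m^{1/p}/5$$

for large $N$. Finally, $35\sigma/m^{1/p}\le C\Lambda^{1-1/p}/\sqrt H$. ∎

## 4. Separating an $\ell_p$-dataset

### 4.1. Reduction to bounded coordinates

For a countable set $\Omega$ with positive weights, $L_p(\Omega)$ denotes the corresponding weighted space.

**Lemma 3.** *For $1\le p<\infty$ and every $n$, there are a weighted countable set $\Omega$ and a map $\phi:\ell_p^n\to L_p(\Omega)$ such that $\|\phi(x)\|_\infty\le1$, the support of $\phi(x)$ has weight at most $2\|x\|_p^p$, and*

$$\tfrac18\|x-y\|_p\le\|\phi(x)-\phi(y)\|_p\le\|x-y\|_p .$$

*Proof.* Let $\Omega=\{1,\dots,n\}\times\mathbf Z$, and give $(i,j)$ the weight $2^{jp}$. Put

$$\phi(x)(i,j)=\phi_j(x_i),\qquad \phi_j(a)=2^{-j}\int_0^a\mathbf 1\{2^j\le|t|<2^{j+1}\}\,dt .$$

Then $|\phi_j|\le1$, and $\phi_j(a)\ne0$ only if $2^j<|a|$. Summing a geometric series gives the bound on the support.

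For $a'<a$, the numbers $2^j(\phi_j(a)-\phi_j(a'))$ are nonnegative and add up to $a-a'$. This gives the upper estimate.

For the lower estimate, by symmetry assume $a\ge|a'|$. The interval $[a',a]\cap[a/2,a]$ has length at least $(a-a')/4$ and is covered by two intervals of the form $[2^j,2^{j+1}]$. So one of the numbers above is at least $(a-a')/8$. ∎

### 4.2. A random function with two kinds of regularity

In this subsection and the next, $X$ is a set of at most $N$ functions on $\Omega$, with a probability measure $\mu$ of full support. Each $x\in X$ has support of finite weight and satisfies

$$\|x\|_\infty\le1,\qquad\|x\|_2\le b. \tag{2}$$

Let $g$ be a standard Gaussian vector in the span of $X$ in $L_2(\Omega)$.

The increments of the linear function $\langle g,x\rangle$ are controlled by the $L_2$ distance. We change this function slightly so that it also becomes Lipschitz in $L_1$.

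**Lemma 4.** *Let $0<\eta\le1$ and $\beta=3b\eta^{-2}\sqrt H$. There is a function $h(z,g)$, defined for $z\in L_2(\Omega)$ and odd in $g$, with these properties.*

*(i) The function $g\mapsto h(z,g)-h(z',g)$ is $\|z-z'\|_2$-Lipschitz.*

*(ii) If $\|z\|_\infty,\|z'\|_\infty\le1$, then $|h(z,g)-h(z',g)|\le2\beta\|z-z'\|_1$ for every $g$.*

*(iii) For every $x\in X$, we have $\mathbb E|h(x,g)-\langle g,x\rangle|\le\eta$.*

*Proof.* Let $K$ be the convex hull of $X$, and let $\Pi$ be the nearest point projection of $L_2(\Omega)$ onto $K$. Put

$$F(z,g)=\max_{y\in K}\Big\{\langle g,y\rangle-\frac\beta2\|y-z\|_2^2\Big\},\qquad h(z,g)=\frac{F(z,g)-F(z,-g)}2 .$$

Completing the square shows that the unique maximizer is $\Pi(z+g/\beta)$. This point is therefore $\nabla_gF(z,g)$, and

$$\nabla_gh(z,g)=\tfrac12\big(\Pi(z+g/\beta)+\Pi(z-g/\beta)\big).$$

Since $\Pi$ is non-expanding, (i) follows.

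Every $y\in K$ has $\|y\|_\infty\le1$. For $z,z'$ as in (ii), we thus have

$$\big|\|y-z\|_2^2-\|y-z'\|_2^2\big|=|\langle z'-z,\,2y-z-z'\rangle|\le4\|z-z'\|_1 .$$

This proves (ii).

For (iii), compare the maximizer $y^*=\Pi(x+g/\beta)$ with the competitor $x\in K$:

$$\frac\beta2\|y^*-x\|_2^2\le\langle g,y^*-x\rangle\le\max_{y\in X}\langle g,y\rangle-\langle g,x\rangle .$$

Hence $\mathbb E\|y^*-x\|_2^2\le2b\sqrt{2H}/\beta\le\eta^2$. The function $h(x,g)-\langle g,x\rangle$ is odd, and the mean square of its gradient is at most $\eta^2$. Now apply the first inequality in (1). ∎

Taking the maximum over $X$ itself would also give (ii) and (iii). It is the passage to the convex hull that gives (i).

### 4.3. Choice of a scale

**Proposition 5.** *For $b>0$ and $0<\eta\le1$, there are $c>0$ and $N_0$ with the following property. Let $1\le p\le2$ and $N\ge N_0$, and let $X$ satisfy (2). Then there is a function $\mathcal E(x,g)\ge0$ with $\int\mathbb E\,\mathcal E(x,g)\,d\mu(x)\le3\eta$ such that*

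$$|\langle g,x-y\rangle|\le\mathcal E(x,g)+\mathcal E(y,g)$$

*for all $g$ and all $x,y\in X$ with $\|x-y\|_p\le c\,\Delta_p(N)$.*

*Proof.* Take $c=\eta/(10+12b\eta^{-2})$ and $\Delta=c\Delta_p(N)$. Balls are taken in $X$ with the $L_p$ distance.

*Step 1: a scale of slow growth.* Let $J=\lceil\Lambda/4\rceil$. Then $2^J\Delta\le2H^{1/5}\sqrt{\Lambda/H}$, which is at most $\eta^2/2$ for large $N$. By telescoping,

$$\sum_{j=0}^{J-1}\int\log\frac{\mu B(x,2^{j+1}\Delta)}{\mu B(x,2^j\Delta)}\,d\mu(x)\le\int\log\frac1{\mu\{x\}}\,d\mu(x)\le H .$$

So some $r=2^j\Delta$ with $0\le j<J$ satisfies

$$\int\log\frac{\mu B(x,2r)}{\mu B(x,r)}\,d\mu(x)\le\frac{4H}\Lambda. \tag{3}$$

*Step 2: increments at this scale.* Put

$$a=2r\Lambda^{1/p-1},\qquad \tau=2r\Lambda^{1/p},\qquad\lambda=a\Lambda/\sqrt H .$$

Given $y\in B(x,2r)$, let $z$ equal $y$ where $|y-x|\le\tau$, and equal $x$ elsewhere. Then $\|z\|_\infty\le1$, and

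$$\|y-z\|_1\le\tau^{1-p}(2r)^p=a,\qquad\|z-x\|_2^2\le\tau^{2-p}(2r)^p=a^2\Lambda .$$

Let $h$ be as in Lemma 4. Apply (ii) to the pair $y,z$. Apply (i), oddness and (1) to the pair $z,x$. Together they give

$$\mathbb E\exp\frac{h(y,g)-h(x,g)}\lambda\le\exp\Big(\frac{2\beta a}\lambda+\frac{a^2\Lambda}{2\lambda^2}\Big). \tag{4}$$

*Step 3: soft maxima over balls.* Define

$$M_R(x,g)=\lambda\log\int_{B(x,R)}e^{h(y,g)/\lambda}\,d\mu(y).$$

Every $h(y,g)$ has mean zero. Jensen's inequality in $y$ gives

$$\mathbb EM_r(x,g)\ge\lambda\log\mu B(x,r).$$

Subtracting $h(x,g)$, and using Jensen's inequality in $g$ together with (4), gives

$$\mathbb EM_{2r}(x,g)\le\lambda\log\mu B(x,2r)+2\beta a+\frac{a^2\Lambda}{2\lambda}.$$

By (3) and the choice of $c$,

$$\int\mathbb E\,[M_{2r}-M_r]\,d\mu\le(5+6b\eta^{-2})\,a\sqrt H=\eta\,\frac r\Delta .$$

Divide $[r,2r]$ into $r/\Delta$ intervals of length $\Delta$. For one of them, say $[R,R+\Delta]$, the nonnegative function $D=M_{R+\Delta}-M_R$ has mean at most $\eta$ over $x$ and $g$.

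If $\|x-y\|_p\le\Delta$, then $B(y,R)\subset B(x,R+\Delta)$, and likewise with $x$ and $y$ exchanged. Hence

$$|M_R(x,g)-M_R(y,g)|\le D(x,g)+D(y,g). \tag{5}$$

*Step 4: return to the linear function.* For $y\in B(x,R)$ we have

$$\|y-x\|_2^2\le2^{2-p}R^p\le2R\le\eta^2.$$

By (i), $M_R(x,g)-h(x,g)$ is a soft maximum of $\eta$-Lipschitz functions of $g$, and so is itself $\eta$-Lipschitz. Put

$$f(x,g)=\tfrac12\big(M_R(x,g)-M_R(x,-g)\big).$$

Then $f(x,g)-h(x,g)$ is odd and $\eta$-Lipschitz in $g$. By (1) and (iii), $\mathbb E|f(x,g)-\langle g,x\rangle|\le2\eta$.

Applying (5) to $g$ and to $-g$ shows that

$$\mathcal E(x,g)=|f(x,g)-\langle g,x\rangle|+\tfrac12\big(D(x,g)+D(x,-g)\big)$$

has the required properties. ∎

### 4.4. Separated sets

**Theorem 6.** *For $1\le p<\infty$ there are $c_p>0$ and $N_p$ such that every $\ell_p$-dataset of at most $N$ points, $N\ge N_p$, satisfies*

$$\mathrm{sep}_{1/40}(X)\ge c_p\,\Delta_p(N)\,\mathrm{CharSize}(X).$$

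*For $1\le p\le2$, both constants can be taken independent of $p$.*

*Proof.* We may assume that $\mathrm{CharSize}(X)=1$. Some ball $B(x_0,1)$ has measure at least $1/2$, and we take $x_0$ as the origin.

If the complement of $B(0,2)$ has measure at least $1/8$, then $\mathrm{sep}_{1/8}(X)\ge1$ and we are done. Otherwise replace $\mu$ by its normalized restriction to $B(0,2)$. Two independent points are now at distance at least one with probability at least $1/4$. Since $\frac78\cdot\frac1{32}>\frac1{40}$, it suffices to separate two sets of new measure at least $1/32$.

Apply Lemma 3. The set $\phi(X)$ satisfies (2) with $b^2=2^{\max(p,2)+1}$. Each difference $v=\phi(x)-\phi(y)$ is bounded by 2 and has support of weight at most $2^{p+2}$.

- If $p\le2$, Hölder's inequality gives $\|v\|_2\ge\|v\|_p/4\ge\|x-y\|_p/32$. Put $\delta=1/32$, and use Proposition 5 with exponent $p$.
- If $p>2$, then $\|v\|_2\le2^{(p+2)/2}\|x-y\|_p$ and $\|v\|_2^2\ge2^{2-p}8^{-p}\|x-y\|_p^p$. Put $\delta=2^{1-2p}$, and use Proposition 5 with exponent 2.

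In both cases take $\eta=\delta/2400$, and write $u(x)=\langle g,\phi(x)\rangle$. Then $\|\phi(x)-\phi(y)\|_2\ge\delta$ with probability at least $1/4$. We also obtain a function $\mathcal E\geq 0$ of mean at most $3\eta$ such that

$$|u(x)-u(y)|\le\mathcal E(x,g)+\mathcal E(y,g)\quad\text{whenever }\|x-y\|_p\le c_p\Delta_p(N). \tag{6}$$

A standard normal variable exceeds $1/2$ in absolute value with probability above $0.6$. So $|u(x)-u(y)|\ge\delta/2$ with probability at least $0.15$ over $x,y,g$.

Let $G=\{x:\mathcal E(x,g)<\delta/8\}$. By Markov's inequality, $x\notin G$ with probability at most $0.01$. We can therefore fix $g$ such that

$$(\mu\otimes\mu)\{(x,y)\in G\times G:|u(x)-u(y)|\ge\delta/2\}\ge1/8 .$$

Let $t$ be a median of $u$ on $G$. In every pair counted above, one of the points satisfies $|u-t|\ge\delta/4$. Such points of $G$ thus have measure at least $1/16$. Changing the sign of $u$ if necessary, we find that

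$$A'=\{x\in G:u(x)\ge t+\delta/4\}$$

has measure at least $1/32$. So does $A=\{x\in G:u(x)\le t\}$, since $\mu(G)^2\ge1/8$. By (6), $d(A,A')>c_p\Delta_p(N)$. ∎

### 4.5. The largest dimension

Theorems 2 and 6, together with Lemma 1, give the main result.

**Theorem 7.** *Let $1\le p<\infty$, and let $\partial$ be $\partial_{sep}$ or $\dim_\alpha$. For large $N$, the supremum of $\partial(X)$ over all $\ell_p$-datasets of positive characteristic size with at most $N$ points is*

$$\Theta\left(\frac{\log N}{(\log\log N)^{2-2/\min(p,2)}}\right).$$

*The implied constants are absolute for $p\le2$ and depend only on $p$ otherwise. This order is attained with the normalized counting measure.*

The *average distortion into the line* of a finite metric space is the least $T$ such that some feature $f$ satisfies $\sum_{x,y}|f(x)-f(y)|\ge T^{-1}\sum_{x,y}d(x,y)$.

**Corollary 8.** *For $1\le p\le2$ and large $N$, the worst average distortion into the line of an $N$-point subset of $\ell_p$ is $\Theta\big(\sqrt{\log N}/(\log\log N)^{1-1/p}\big)$, with absolute constants.*

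*Proof.* By approximation we may assume there are finitely many coordinates. Use the normalized counting measure. Let $\bar d$ be the mean distance and $s$ the characteristic size.

Suppose that $s\le\bar d/4$. Choose $x_0$ with $\mu B(x_0,s)\ge1/2$, and let $f=d(\cdot,x_0)$. Then $\mathbb Ef\ge\bar d/2$, so

$$\mathbb E|f(x)-f(y)|\ge\tfrac12(\bar d/2-s)\ge\bar d/8.$$

If $s>\bar d/4$, let $f$ be the distance to one of the two sets given by Theorem 6. Then $\mathbb E|f(x)-f(y)|\ge40^{-2}c_p\Delta_p(N)\bar d/4$.

For the lower bound use Theorem 2, together with $\bar d\ge s/2$ and $\mathbb E|f(x)-f(y)|\le\sqrt{2\mathrm{Var}f}$. ∎

## 5. Euclidean data and Gaussian noise

In this section the norm is Euclidean, and

$$k=\frac{2\log N}{\log\log N}=\frac{2H}\Lambda .$$

### 5.1. Random projections

The following is a sharp version of Proposition 5 for $p=2$.

**Proposition 9.** *Fix $T>0$. Let $X\subset\mathbf R^n$ be a Euclidean dataset of at most $N$ points, and let $\gamma$ be the standard Gaussian measure on $\mathbf R^n$. There is a set $G\subset X\times\mathbf R^n$ of $(\mu\otimes\gamma)$-measure $1-o(1)$ such that*

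$$|\langle g,x-y\rangle|\le\sqrt k\,\|x-y\|+o(1)$$

*whenever $(x,g),(y,g)\in G$ and $\|x-y\|\le T/\sqrt k$. Both $o(1)$ terms tend to zero as $N\to\infty$, uniformly in $X$ and $n$.*

*Proof.* For $s\ge0$, $x\in X$ and $w\in\mathbf R^n$, put

$$U_s(x,w)=-\log\int\exp\Big(\langle w,z-x\rangle-\frac s2\|z-x\|^2\Big)\,d\mu(z),\qquad e_s(x,w)=-\nabla_wU_s(x,w).$$

Thus $e_s(x,w)$ is the mean of $z-x$ under the probability measure proportional to the integrand.

*Step 1: estimation in noise.* Let $x\sim\mu$, and let $W$ be an independent standard Brownian motion. Abbreviate $U_s=U_s(x,W_s)$ and $e_s=e_s(x,W_s)$. Put

$$m_x(s)=\mathbb E\big[\|e_s\|^2\mid x\big],\qquad m(s)=\mathbb E\|e_s\|^2,\qquad \bar U_s=\mathbb E[U_s\mid x].$$

By Bayes' formula, $x+e_s$ is the conditional mean of $x$ given the noisy observations $(ux+W_u)_{u\le s}$. It is therefore a martingale. So $m$ is non-increasing, and

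$$\mathbb E\|e_u-e_s\|^2=m(s)-m(u)\qquad(u\ge s).$$

Itô's formula gives

$$U_s=\frac12\int_0^s\|e_u\|^2\,du-\int_0^s\langle e_u,dW_u\rangle. \tag{7}$$

Keeping only the term $z=x$ in the definition shows that $U_s\le\log(1/\mu\{x\})$. Consequently,

$$\int_0^\infty m_x(s)\,ds\le2\log\frac1{\mu\{x\}},\qquad\int_0^\infty m(s)\,ds\le2H,\qquad s\,m(s)\le2H. \tag{8}$$

By (1), applied conditionally on $x$,

$$\mathbb E(U_s-\bar U_s)^2\le s\,m(s)\le2H. \tag{9}$$

*Step 2: the squared error is concentrated.* Let $Q_s=\|e_s\|^2-m_x(s)$, let $\varepsilon=H^{-1/4}$, and write $s'=(1+\varepsilon)s$. By (7),

$$\frac12\int_s^{s'}Q_u\,du=(U_{s'}-\bar U_{s'})-(U_s-\bar U_s)+\int_s^{s'}\langle e_u,dW_u\rangle .$$

By (8) and (9), each of the three terms on the right has $L^2$ norm at most $\sqrt{2H}$. For $s\le u\le s'$, the Cauchy–Schwarz inequality gives

$$\mathbb E|Q_u-Q_s|\le2\,\mathbb E\big|\|e_u\|^2-\|e_s\|^2\big|\le4\sqrt{m(s)\,(m(s)-m(s'))}.$$

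Hence

$$\mathbb E|Q_s|\le\frac{9\sqrt H}{\varepsilon s}+4\sqrt{m(s)\,(m(s)-m(s'))}.$$

Put $\Lambda'=\log(k^2/H)$, so that $\Lambda'\sim\Lambda$. By (8), $\int_0^\infty(m(s)-m(s'))\,ds\le2\varepsilon H$. Integrating and using Cauchy–Schwarz again,

$$\int_H^{k^2}\mathbb E|Q_s|\,ds\le9\Lambda'\sqrt H/\varepsilon+8H\sqrt\varepsilon=o(H). \tag{10}$$

This estimate involves only the law of $(x,W_s)$ for each separate $s$. It therefore remains true when $W_s$ is replaced by $\sqrt s\,g$, with one Gaussian vector $g$ for all $s$.

The points with $\log(1/\mu\{x\})>H+\sqrt H$ have total measure at most $e^{-\sqrt H}$. By (8), (10) and Markov's inequality, with probability $1-o(1)$ we have

$$\int_H^{k^2}\|e_s(x,\pm\sqrt s\,g)\|^2\,ds\le(2+o(1))H\quad\text{for both signs.} \tag{11}$$

*Step 3: comparison of nearby points.* Replacing $x$ by $y$ changes the exponent in $U_s$ by

$$\langle w,x-y\rangle+s\langle z-x,y-x\rangle-\frac s2\|x-y\|^2.$$

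Jensen's inequality therefore gives

$$\langle w,x-y\rangle\le U_s(x,w)-U_s(y,w)+s\|e_s(x,w)\|\,\|x-y\|+\frac s2\|x-y\|^2 .$$

Add the same inequality for $(y,x,-w)$, set $w=\sqrt s\,g$, and divide by $2\sqrt s$. With

$$V_s(x,g)=\frac{|U_s(x,\sqrt s\,g)-U_s(x,-\sqrt s\,g)|}{2\sqrt s},$$

we obtain

$$\begin{aligned}\langle g,x-y\rangle\le{}& V_s(x,g)+V_s(y,g)+\frac{\sqrt s}2\|x-y\|^2\\&+\frac{\sqrt s}2\big(\|e_s(x,\sqrt s\,g)\|+\|e_s(y,-\sqrt s\,g)\|\big)\|x-y\|.\end{aligned} \tag{12}$$

Average (12) over $s\in[H,k^2]$ with the probability measure $ds/(\Lambda's)$. By (9), $\mathbb EV_s\le\sqrt{2H/s}$. So the average $\bar V$ of $V_s$ has mean at most $2\sqrt2/\Lambda'$.

Let $G$ be the set where (11) holds and $\bar V\le\Lambda^{-1/2}$. It has measure $1-o(1)$. Suppose that $(x,g),(y,g)\in G$ and $\|x-y\|\le T/\sqrt k$.

The first two terms of (12) then average to $o(1)$. The third averages to at most $k\|x-y\|^2/\Lambda'\le T^2/\Lambda'$. By Cauchy–Schwarz and (11), the last averages to at most

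$$\sqrt{(2+o(1))H/\Lambda'}\;\|x-y\|\le\sqrt k\,\|x-y\|+o(1).$$

Exchanging $x$ and $y$ completes the proof. ∎

### 5.2. The sphere is asymptotically extremal

**Theorem 10.** *As $N\to\infty$, the suprema over all Euclidean datasets of positive characteristic size with at most $N$ points satisfy*

$$\sup\partial_{sep}(X)=\Big(\frac\pi2+o(1)\Big)\frac{\log N}{\log\log N},\qquad\sup\dim_\alpha(X)=\big(2\pi+o(1)\big)\frac{\log N}{\log\log N}.$$

*Both values are attained asymptotically by subsets of spheres of dimension $(1+o(1))k$, with the normalized counting measure.*

*Proof.* Let $\Phi$ be the standard normal distribution function, and put $\zeta(\kappa)=\Phi^{-1}(1-\kappa)$. Then $\int_0^{1/2}\zeta=1/\sqrt{2\pi}$.

*Upper bound.* It suffices to consider a sequence of datasets with $\partial(X)\to\infty$. Scale them to characteristic size $\sqrt2$.

By Lemma 1(a), $\mathrm{sep}_\kappa(X)\to0$ for each $\kappa$. So features are close in measure to their medians, uniformly over all features. Apply this first to $d(\cdot,y)$, and then to its smallest median, which is a feature of $y$. It follows that $\|x-y\|\to\sqrt2$ in probability for independent $x,y$.

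Let $a$ be the average of $j$ further independent points. For fixed $j$, the $j+2$ points are asymptotically the vertices of a regular simplex. Hence, in probability,

$$\|x-a\|^2\to1+1/j,\qquad \langle x-a,y-a\rangle\to1/j.$$

Let $j\to\infty$ slowly, fix a typical value of $a$, and take it as the origin. Now $\|x\|\to1$ and $\langle x,y\rangle\to0$ in probability.

The pair $(\langle g,x\rangle,\langle g,y\rangle)$ therefore converges in law to two independent standard normal variables. By computing the first two moments in $g$, we get, for every $t$,

$$\mu\{x:\langle g,x\rangle\le t\}\to\Phi(t)\quad\text{in probability.}$$

Fix $t<t'$, and apply Proposition 9 with $T=t'-t$. For a suitable $g$, the sets

$$\{x:(x,g)\in G,\ \langle g,x\rangle\le t\},\qquad\{x:(x,g)\in G,\ \langle g,x\rangle>t'\}$$

have measures tending to $\Phi(t)$ and $1-\Phi(t')$. Their distance is at least $(t'-t-o(1))/\sqrt k$. Hence, for $0<\kappa,\kappa'\le1/2$,

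$$\liminf\sqrt k\;\mathrm{sep}(X;\kappa,\kappa')\ge\zeta(\kappa)+\zeta(\kappa').$$

Rescale to characteristic size one and apply Fatou's lemma. This gives $\partial_{sep}(X)\le(1+o(1))\pi k/4$ and $\dim_\alpha(X)\le(1+o(1))\pi k$, as claimed.

*Lower bound.* Fix $0<\varepsilon<1$. Put $n=\lfloor(1-\varepsilon)k\rfloor$ and $\delta=1/(\sqrt n\log n)$. A maximal $\delta$-separated subset of the unit sphere $\mathbb S^n$ yields a partition into at most

$$(3/\delta)^{n+1}=N^{1-\varepsilon+o(1)}$$

cells of diameter at most $2\delta$.

Put $\lfloor Nv\rfloor$ distinct points in each cell of normalized volume $v$. Add arbitrary further points of the sphere to reach a total of $N$. For large $N$, the added points have total measure at most $\tau=N^{-\varepsilon/2}$. The resulting dataset $X$ has characteristic size $\sqrt2+o(1)$, as the sphere does.

Let $\zeta_n(\kappa)$ be the latitude that cuts off a polar cap of measure $\kappa$. By Lévy's isoperimetric inequality [13], subsets of the sphere of measures $\kappa,\kappa'\le1/2$ are at distance at most $\zeta_n(\kappa)+\zeta_n(\kappa')$. Passing from a subset of $X$ to the union of the cells it meets, we get, for $\kappa,\kappa'>\tau$,

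$$\mathrm{sep}(X;\kappa,\kappa')\le\zeta_n(\kappa-\tau)+\zeta_n(\kappa'-\tau)+4\delta .$$

For smaller parameters we use the diameter bound 2.

The latitude has density proportional to $\cos^{n-1}$. Hence

$$\int_0^{1/2}\zeta_n=\frac{1+o(1)}{\sqrt{2\pi n}},\qquad \zeta_n(\tfrac12-\tau)=o(n^{-1/2}).$$

Also $\delta$ and $\tau$ are $o(n^{-1/2})$. Integrating and rescaling gives $\partial_{sep}(X)\ge(1-o(1))\pi n/4$ and $\dim_\alpha(X)\ge(1-o(1))\pi n$. Finally, let $\varepsilon\to0$ slowly. ∎

## 6. Comparison to earlier work

### 6.1. Average distortion and observable diameter

Earlier results are usually stated in terms of average distortion into the line, which corresponds to the square root of dimension.

- Matoušek and Rabinovich [15] placed the Euclidean value between constant multiples of $\sqrt{\log N/\log\log N}$ and $\sqrt{\log N}$. Spalding-Jamieson [20] proved that their lower bound has the right order. Theorem 10 determines the leading constant for the dimension functions of [18].

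- Arora, Rao and Vazirani [1] proved the bound $O(\sqrt{\log N})$ for metrics of negative type. These include subsets of $\ell_p$ for $1\le p\le2$, and the bound is sharp for $p=1$. For $1<p<2$, this bound and the Euclidean example are the best earlier estimates we know of. Corollary 8 improves the first by the factor $(\log\log N)^{1-1/p}$ and the second by $(\log\log N)^{1/p-1/2}$.

- Naor, Rabani and Sinclair [17] and Chang, Naor and Ren [4] extended the method of [1] to spaces that embed quasisymmetrically in Hilbert space. By [4], the sphere has the smallest observable diameter, up to constants, among such spaces with a comparable doubling constant. Our constraint is on the number of points.

- For fixed $p>2$, the upper bound on average distortion also follows by combining [20] with Naor's average embedding of $\ell_p$ into Hilbert space [16]. We include this range for completeness.

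### 6.2. Sources of the methods

Following Gaussian maxima over growing balls is the chaining argument of [1], in the form given by Rothvoss [19] and developed in [4]. Telescoping volume ratios over scales is standard in metric decompositions [11, 14]. Lemma 3 uses the dyadic truncation familiar from Sobolev inequalities [2]. The point $\Pi(x+g/\beta)$ in Lemma 4 is the least squares estimator over a convex hull, and its error bound is classical [5, 12].

What we add in Section 4 is the use of this estimator to obtain the $L_1$ and $L_2$ estimates for the same function. This allows each increment to be split at a height of our choice.

In Section 5, identity (7) is the pointwise form [21] of Duncan's formula [8]. The posterior process is also known as stochastic localization [10]. Deducing concentration of the error from concentration of a free energy is a standard idea in Bayesian inference [3]. The argument for Gaussian projections is that of Diaconis and Freedman [7]. For tensorization of variance, used in Section 3, see [6].

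## 7. Discussion

Theorem 7 can be read as a bound on sample size. For $1\le p\le2$, the smallest $\ell_p$-dataset of intrinsic dimension at least $n$ has

$$\exp\Big(\Theta\big(n(\log n)^{2-2/p}\big)\Big)$$

points as $n\to\infty$. Among the $\ell_p$ distances with fixed finite $p$, only $\ell_1$ reaches dimension $n$ with $e^{O(n)}$ points. These statements are asymptotic, and we have not optimized the constants of Section 4 for realistic sample sizes.

Two questions remain open here. We have not determined the leading constant for $p\ne2$. We also do not know the right dependence on $p$ when $p$ grows with $N$. At $p=\infty$ every finite metric space is admissible, and expanders of bounded degree have dimension of order $\log^2N$.
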